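# Nonlinear Images of Strongly and Weakly Convex Sets: A Short Proof via Normal Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ivanov proved that, in Hilbert spaces, a $C^{1,1}$ mapping takes a product of two strongly convex sets to a strongly convex set, and the product of a weakly convex set and a strongly convex set to a closed weakly convex set. The mapping has to be covering in each strongly convex variable and bi-Lipschitz in the weakly convex one, and the constants have to satisfy explicit inequalities. We give a short self-contained proof of these theorems and of their one-set versions, with the same radii. Both convexity and closedness of the image follow from one quadratic inequality for approximate normals.

*Keywords:* strong convexity, weak convexity, covering mapping, bi-Lipschitz mapping, Fréchet normal, Polyak convexity principle.

*Mathematics Subject Classification:* 52A05, 46T20, 49J52.

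## 1. Introduction

Nonlinear mappings usually destroy convexity, but its quantitative variants are more stable. Federer [3, Theorem 4.19] estimated the reach of the image of a subset of $\mathbb R^n$ under a bi-Lipschitz $C^{1,1}$ diffeomorphism. Sets of positive reach are also known as weakly convex (Vial [10]) or uniformly prox-regular; see [2] for their theory in Hilbert spaces. Polyak [8] proved that a $C^{1,1}$ mapping between Hilbert spaces sends small balls centered at a regular point to convex sets. Uderzo [9] extended this principle to a class of uniformly convex sets, assuming that the image is closed. Weber and Reissig [11] studied strong convexity of images under $C^{1,1}$ diffeomorphisms in $\mathbb R^n$.

Ivanov [6] obtained nonlocal results with exact radii. His Theorems 4.6 and 5.5 concern the image $f(S,U)$, where $U$ is strongly convex and $S$ is strongly or weakly convex. His Theorems 4.2 and 5.1 concern the image of one set. The proofs estimate the signed distance from the midpoint of a chord to the image. They rely on midpoint characterizations of both kinds of convexity, quoted from [4], on inequalities for the modulus of convexity and, for Theorem 5.5, on stability of the signed distance under a change of the set.

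We prove all four theorems without these tools. A normal to the image pulls back to a normal to each factor. Taylor's formula then gives a quadratic inequality, and the Cauchy–Schwarz inequality adds or subtracts the radii. The obstacle in infinite dimensions is that the image is not known to be closed. However, if $y$ lies outside the image, the function $\|y-f(\cdot)\|$ is differentiable on the domain even when its infimum is zero. It therefore has a minimizing sequence along which the quadratic inequality holds up to a vanishing error. In the cases we need, that same inequality makes the sequence converge. The argument allows any finite number of strongly convex factors, so the one-set and two-set theorems are proved together.

Several ingredients are known. Combining a first-order description of a set with Taylor's formula goes back to Federer [3]. Ledyaev [7] derived convexity of nonlinear images from tangent and proximal normal criteria for convexity of closed sets. Applying a variational principle to $\|y-f(\cdot)\|$ is standard in metric regularity theory [5]. From [6] we keep estimate (7) below and the idea of giving up part of the radius to obtain a Cauchy sequence. No result of these works is assumed.

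Section 2 fixes the notation and proves the variational principle we need. Section 3 contains the quadratic inequality. Strong convexity of the image is deduced in Section 4, and weak convexity in Section 5.

## 2. Auxiliary notions and results

All spaces are nontrivial real Hilbert spaces, and products carry the norm $\|x\|^2=\sum_i\|x_i\|^2$. The closed ball with center $c$ and radius $r$ is $B_r(c)$.

For a mapping $g$ defined on $S$, let $\operatorname{lip}(g,S)$ be its least Lipschitz constant on $S$. Let $\operatorname{colip}(g,S)$ be the supremum of those $\sigma\ge0$ for which $\|g(x')-g(x)\|\ge\sigma\|x'-x\|$ on $S$. The *covering constant* $\operatorname{sur}(g,S)$ is the supremum of those $\sigma\ge0$ for which
$$B_{\sigma t}(g(x))\subset g(B_t(x))\quad\text{whenever } t>0,\ B_t(x)\subset S.$$

For a convex set $C$, we write $f\in C^{1,1}(C,Z)$ if $f\colon C\to Z$ has an extension to a neighborhood of $C$ that is Fréchet differentiable at every point of $C$, with $\gamma=\operatorname{lip}(\mathcal Df,C)<\infty$. Integration along a segment gives
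$$\|f(x+h)-f(x)-\mathcal Df(x)h\|\le\frac\gamma2\|h\|^2,\qquad x,\ x+h\in C.\tag{1}$$

The *Fréchet normal cone* $N(x,S)$ consists of the vectors $q$ such that $\langle q,x'-x\rangle\le o(\|x'-x\|)$ as $x'\to x$ in $S$. In particular, if a differentiable function $\psi$ attains its minimum over $S$ at $x$, then $-\nabla\psi(x)\in N(x,S)$.

The next statement is a special case of the Borwein–Preiss principle [1]. We include the usual proof.

**Proposition 2.1.** *Let $W$ be a nonempty closed set, and let $\varphi\ge0$ be Fréchet differentiable at every point of $W$. For each $\varepsilon>0$ there are $x\in W$ and $q\in N(x,W)$ such that*
$$\varphi(x)\le\inf_W\varphi+\varepsilon,\qquad \|q+\nabla\varphi(x)\|\le\varepsilon.$$

**Proof.** Put $\delta=\varepsilon/8$ and $\varphi_0=\varphi$. Inductively choose $x_k\in W$ and define $\varphi_{k+1}$ so that
$$\varphi_k(x_k)\le\inf_W\varphi_k+\delta8^{-k},\qquad \varphi_{k+1}=\varphi_k+\delta2^{-k}\|\cdot-x_k\|^2.$$
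Since $\varphi_{k+1}(x_k)=\varphi_k(x_k)$, we can also require $\varphi_{k+1}(x_{k+1})\le\varphi_k(x_k)$. Then
$$\delta2^{-k}\|x_{k+1}-x_k\|^2\le\varphi_k(x_k)-\varphi_k(x_{k+1})\le\delta8^{-k}.$$
Hence $x_k$ converges to some $x\in W$, and $\|x-x_k\|\le2$ for all $k$.

For $n\ge k$ we have $\varphi_k(x_n)\le\varphi_n(x_n)\le\varphi_k(x_k)$, so $\varphi_k(x)\le\inf_W\varphi_k+\delta8^{-k}$. For $k=0$ this gives the first assertion. Letting $k\to\infty$ shows that $x$ minimizes $\psi=\varphi+\delta\sum_{k\ge0}2^{-k}\|\cdot-x_k\|^2$ over $W$. Take $q=-\nabla\psi(x)$. Then $\|q+\nabla\varphi(x)\|\le2\delta\sum_k2^{-k}\|x-x_k\|\le\varepsilon$. □

## 3. Strongly and weakly convex sets

We use the definitions of [6]. A set $S$ is *strongly convex with radius* $r>0$ if it is the intersection of a nonempty family of closed balls of radius $r$. Such a set is closed, convex and bounded. The infimum of these radii is $\mathcal R^+(S)$.

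A closed set $S$ is *weakly convex with radius* $r>0$ if $S\cap\operatorname{int}B_r(x+rq)=\emptyset$ for all $x\in S$ and all unit vectors $q\in N(x,S)$. After expanding a square, this reads
$$\langle q,h\rangle\le\frac{\|q\|}{2r}\|h\|^2\qquad\text{for } x,\ x+h\in S,\quad q\in N(x,S).\tag{2}$$
The supremum of these radii is $\mathcal R^-(S)$. Clearly (2) holds for every finite positive $r\le\mathcal R^-(S)$.

**Lemma 3.1.** *Let $g\in C^{1,1}(\operatorname{conv}S,Z)$ and $x,x+h\in S$. Let $p\in Z$ be a unit vector, and let $q\in N(x,S)$ satisfy $\|q-\mathcal Dg(x)^*p\|\le\varepsilon$. Let $r,\sigma,L$ be positive reals.*

(i) *If $S$ is strongly convex, $r=\mathcal R^+(S)$ and $\sigma\le\operatorname{sur}(g,S)$, then $2r\langle q,h\rangle\le-(\sigma-\varepsilon)\|h\|^2$.*

(ii) *If $S$ is weakly convex, $r\le\mathcal R^-(S)$ and $L\ge\operatorname{lip}(g,\operatorname{conv}S)$, then $2r\langle q,h\rangle\le(L+\varepsilon)\|h\|^2$.*

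**Proof.** (i) We may assume $h\ne0$. Put $x_t=x+th$ for $0<t<1$. We first check the classical inclusion (cf. [10] and [11, Lemma 3.9])
$$B_{\delta_t}(x_t)\subset S,\qquad \delta_t=\frac{t(1-t)\|h\|^2}{2r}.$$
If $S\subset B_R(c)$, then $\|x_t-c\|^2\le R^2-t(1-t)\|h\|^2$, and so $\|x_t-c\|\le R-t(1-t)\|h\|^2/(2R)$. The inclusion follows because $S$ is closed and is an intersection of such balls for $R$ arbitrarily close to $r$.

Testing the normal $q$ on the points $x_t+\delta_tq/\|q\|\in S$ gives $t\langle q,h\rangle+\delta_t\|q\|\le o(t)$ as $t\to0$. Thus $2r\langle q,h\rangle\le-\|q\|\,\|h\|^2$, which is also true for $q=0$.

It remains to show that $\|\mathcal Dg(x)^*p\|\ge\sigma$. For $0<\sigma'<\sigma$ and $0<s\le\delta_t$, the covering property gives a vector $v$ with $\|v\|\le s$ and $g(x_t+v)-g(x_t)=\sigma'sp$. Taking the inner product with $p$, we get $\sigma's\le s\|\mathcal Dg(x_t)^*p\|+o(s)$. Divide by $s$, and let $s\to0$, then $t\to0$, then $\sigma'\to\sigma$.

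(ii) Let $P$ be the orthogonal projection onto the closed span of $S-S$. Then $Pq\in N(x,S)$ and $\langle Pq,h\rangle=\langle q,h\rangle$. By (2), it suffices to show that $\|P\mathcal Dg(x)^*p\|\le L$. For $a,b\in\operatorname{conv}S$ and $0<t<1$,
$$\|g(x+t(a-x))-g(x+t(b-x))\|\le Lt\|a-b\|.$$
Dividing by $t$ and letting $t\to0$ gives $\|\mathcal Dg(x)(a-b)\|\le L\|a-b\|$. The multiples of such vectors $a-b$ form the span of $S-S$. Hence $\|\mathcal Dg(x)P\|\le L$, as required. □

**Setting.** From now on $S_i\subset X_i$, $i=1,\dots,m$, are nonempty closed sets, $m\ge1$, and
$$W=S_1\times\dots\times S_m,\quad f\in C^{1,1}(\operatorname{conv}W,Z),\quad \gamma=\operatorname{lip}(\mathcal Df,\operatorname{conv}W),\quad F=f(W).$$
An *$i$-th partial mapping* is a mapping $g\colon\operatorname{conv}S_i\to Z$ obtained from $f$ by fixing the variables $x_j\in S_j$, $j\ne i$. Let $r_i,\sigma_i,L_i$ be positive reals such that $\operatorname{lip}(g,\operatorname{conv}S_i)\le L_i$ for all $i$-th partial mappings $g$. Each index $i$ is assigned one of two types.

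- A *strong* index: $S_i$ is strongly convex, $r_i=\mathcal R^+(S_i)$, and $\operatorname{sur}(g,S_i)\ge\sigma_i>r_i\gamma$ for all $i$-th partial mappings $g$. We put
$$\varrho_i=\frac{r_iL_i^2}{\sigma_i-r_i\gamma}.$$
- A *weak* index: $S_i$ is weakly convex, $r_i\le\mathcal R^-(S_i)$, and $\operatorname{colip}(g,S_i)\ge\sigma_i$ for all $i$-th partial mappings $g$. We put
$$\varrho_i=\frac{r_i\sigma_i^2}{L_i+r_i\gamma}.$$

Finally, put $\omega(h)=2\|h\|+\sum_i\|h_i\|^2/r_i$. All we use about $\omega$ is that it is bounded on bounded sets.

**Lemma 3.2.** *Let $x,x+h\in W$, let $p\in Z$ be a unit vector, and let $q\in N(x,W)$ satisfy $\|q-\mathcal Df(x)^*p\|\le\varepsilon$. Then*
$$2\langle p,f(x+h)-f(x)\rangle\le\sum_{i\text{ weak}}\frac{\sigma_i^2\|h_i\|^2}{\varrho_i}-\sum_{i\text{ strong}}\frac{L_i^2\|h_i\|^2}{\varrho_i}+\varepsilon\,\omega(h).\tag{3}$$

**Proof.** By (1), the left side is at most
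$$\sum_i\big(2\langle q_i,h_i\rangle+\gamma\|h_i\|^2\big)+2\varepsilon\|h\|.$$
Each $q_i$ belongs to $N(x_i,S_i)$ and lies within $\varepsilon$ of $\mathcal Dg(x_i)^*p$, where $g$ is the $i$-th partial mapping through $x$. Apply Lemma 3.1 to each term. The coefficient of $\|h_i\|^2$, apart from $\varepsilon/r_i$, is $\gamma-\sigma_i/r_i=-L_i^2/\varrho_i$ for a strong index and $\gamma+L_i/r_i=\sigma_i^2/\varrho_i$ for a weak one. □

Now let $y\in Z\setminus F$. The function $\varphi(x)=\|y-f(x)\|$ does not vanish on $W$. It is therefore differentiable there, with $\nabla\varphi(x)=-\mathcal Df(x)^*p$ for $p=(y-f(x))/\varphi(x)$. Proposition 2.1 with $\varepsilon=1/k$ gives points $x^k\in W$ such that, with
$$z^k=f(x^k),\qquad d_k=\|y-z^k\|,\qquad p^k=(y-z^k)/d_k,$$
we have
$$d_k\to\operatorname{dist}(y,F),\quad\text{and Lemma 3.2 applies to }(x,p,\varepsilon)=(x^k,p^k,1/k).\tag{4}$$

## 4. Strong convexity of the image

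**Theorem 4.1.** *In the setting of Section 3, let all indices be strong. Then $F$ is strongly convex with radius $\varrho=\varrho_1+\dots+\varrho_m$. In particular, $F$ is closed.*

**Proof.** The set $F$ is bounded, so it suffices to find, for each $y\notin F$, a ball of radius $\varrho$ that contains $F$ and misses $y$. Take the sequence (4). Since
$$\langle p^k,z^n-z^k\rangle=d_k-\langle p^k,y-z^n\rangle\ge d_k-d_n$$
and $W$ is bounded, inequality (3) gives
$$\sum_i\frac{L_i^2\|x_i^n-x_i^k\|^2}{\varrho_i}\le2(d_n-d_k)+\frac{\omega(x^n-x^k)}k\longrightarrow0\qquad(k,n\to\infty).\tag{5}$$
Thus $x^k$ converges to some $x\in W$. The point $z=f(x)$ differs from $y$, so $p^k\to p=(y-z)/\|y-z\|$.

Let $x'\in W$ and $z'=f(x')$. Use (3) at $x^k$ with $h=x'-x^k$, let $k\to\infty$, and apply the Cauchy–Schwarz inequality:
$$-2\langle p,z'-z\rangle\ge\sum_i\frac{L_i^2\|x_i'-x_i\|^2}{\varrho_i}\ge\frac1\varrho\Big(\sum_iL_i\|x_i'-x_i\|\Big)^2\ge\frac{\|z'-z\|^2}\varrho.\tag{6}$$
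This says that $z'\in B_\varrho(z-\varrho p)$. The distance from $y$ to the center of this ball is $\varrho+\|y-z\|>\varrho$. □

**Remark 4.2.** Take $L_i=\sup_g\operatorname{lip}(g,S_i)$ and $\sigma_i=\inf_g\operatorname{sur}(g,S_i)$, where $g$ ranges over the $i$-th partial mappings. The case $m=1$ is then [6, Theorem 4.2]. The case $m=2$ is [6, Theorem 4.6]:
$$\mathcal R^+(f(S_1,S_2))\le\frac{r_1L_1^2}{\sigma_1-r_1\gamma}+\frac{r_2L_2^2}{\sigma_2-r_2\gamma}.$$

## 5. Weak convexity of the image

**Theorem 5.1.** *In the setting of Section 3, let the index $1$ be weak and all other indices, if any, be strong. Assume that $\varrho=\varrho_1-\sum_{i\ge2}\varrho_i>0$. Then $F$ is closed and weakly convex with radius $\varrho$.*

**Proof.** For $x,x+h\in W$ put
$$\Delta=f(x+h)-f(x),\qquad Q=\sum_{i\ge2}\frac{L_i^2\|h_i\|^2}{\varrho_i}.$$
Changing the variables one at a time gives
$$\sigma_1\|h_1\|\le\|\Delta\|+\sum_{i\ge2}L_i\|h_i\|.\tag{7}$$
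Let $0<\tau\le\varrho$. By the Cauchy–Schwarz inequality with weights $\tau,\varrho_2,\dots,\varrho_m$,
$$\sigma_1^2\|h_1\|^2\le\big(\varrho_1-(\varrho-\tau)\big)\Big(\frac{\|\Delta\|^2}\tau+Q\Big).$$
Substituting this in (3), we obtain, under the assumptions of Lemma 3.2,
$$2\langle p,\Delta\rangle+\frac{\varrho-\tau}{\varrho_1}\,Q\le\frac{\|\Delta\|^2}\tau+\varepsilon\,\omega(h).\tag{8}$$

*Closedness.* Suppose that $y\in\overline F\setminus F$, and take the sequence (4). Then $z^k\to y$. Apply (8) at $x^k$ with $h=x^n-x^k$ and $\tau=\varrho/2$. As $k,n\to\infty$, we have $\Delta=z^n-z^k\to0$. Also $h$ stays bounded, by (7) and the boundedness of $S_2,\dots,S_m$. Hence (8) gives $Q\to0$, that is, $h_i\to0$ for $i\ge2$. Then $h_1\to0$ by (7). So $x^k$ converges to some $x\in W$, and $y=f(x)\in F$, a contradiction.

*Weak convexity.* Let $x\in W$, and let $p\in N(f(x),F)$ be a unit vector. As $h\to0$ with $x+h\in W$, we have $\|\Delta\|=O(\|h\|)$, and so
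$$\langle\mathcal Df(x)^*p,h\rangle=\langle p,\Delta\rangle+o(\|h\|)\le o(\|h\|).$$
Thus $\mathcal Df(x)^*p\in N(x,W)$, and (8) applies with $\varepsilon=0$ and $\tau=\varrho$. It gives $2\varrho\langle p,\Delta\rangle\le\|\Delta\|^2$ whenever $x+h\in W$. This is condition (2) for the set $F$ and the radius $\varrho$. □

**Remark 5.2.** Take $r_1=\mathcal R^-(S_1)$ and the optimal constants $L_i,\sigma_i$. Degenerate values, such as $\mathcal R^-(S_1)=\infty$, are covered by passing to the limit. The case $m=1$ gives [6, Theorem 5.1]. The case $m=2$ gives [6, Theorem 5.5]: the image is closed and
$$\mathcal R^-(f(S_1,S_2))\ge\frac{r_1\sigma_1^2}{L_1+r_1\gamma}-\frac{r_2L_2^2}{\sigma_2-r_2\gamma},$$
provided that $\sigma_2>r_2\gamma$ and the right side is positive. In [6] the constant $\sigma_2$ is the infimum of $\operatorname{sur}(f(x_1,\cdot),S_2)$ over $x_1\in\operatorname{conv}S_1$, and the second denominator is understood to be positive, as in [6, Lemma 5.4]. Theorem 5.1 admits this choice, and also the possibly larger infimum over $x_1\in S_1$.

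**Remark 5.3.** For exactness of the radii when $m\le2$, see [6, Examples 4.3, 4.10, 5.2 and Remark 5.9].

## References

[1] J. M. Borwein, D. Preiss: *A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions*, Trans. Amer. Math. Soc. 303 (1987) 517–527.

[2] G. Colombo, L. Thibault: *Prox-regular sets and applications*, in: Handbook of Nonconvex Analysis and Applications, D. Y. Gao and D. Motreanu (eds.), International Press, Boston (2010) 99–182.

[3] H. Federer: *Curvature measures*, Trans. Amer. Math. Soc. 93 (1959) 418–491.

[4] V. V. Goncharov, G. E. Ivanov: *Strong and weak convexity of closed sets in a Hilbert space*, in: Operations Research, Engineering, and Cyber Security, Springer Optim. Appl. 113 (2017) 259–297.

[5] A. D. Ioffe: *Metric regularity and subdifferential calculus*, Russian Math. Surveys 55(3) (2000) 501–558.

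[6] G. E. Ivanov: *Nonlinear images of sets. I: Strong and weak convexity*, J. Convex Analysis 27(1) (2020) 361–380.

[7] Yu. S. Ledyaev: *Criteria for convexity of closed sets in Banach spaces*, Trudy Mat. Inst. Steklova 304 (2019) 205–220.

[8] B. T. Polyak: *Convexity of nonlinear image of a small ball with applications to optimization*, Set-Valued Analysis 9 (2001) 159–168.

[9] A. Uderzo: *An extension of the Polyak convexity principle with application to nonconvex optimization*, arXiv:1710.03625.

[10] J.-P. Vial: *Strong and weak convexity of sets and functions*, Math. Oper. Res. 8 (1983) 231–259.

[11] A. Weber, G. Reissig: *Classical and strong convexity of sublevel sets and application to attainable sets of nonlinear systems*, SIAM J. Control Optim. 52 (2014); arXiv:1311.4989.
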